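# Boundary fibers: minimax rates for Gaussian process emulation with an unknown tensor-product native space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a computer code is often known on some faces of the input cube $[0,1]^d$. We determine when exact knowledge of such faces improves the minimax $L^2$ rate of emulation. We consider zero-mean Gaussian processes (GPs) whose kernel is equivalent to a product of continuous, strictly positive definite factors over $m$ groups of inputs. Let the factors have smoothness $\alpha$ and eigenvalues $O(i^{-2\beta-1})$, with $\beta>\alpha$. For a known kernel, the rate is $n^{-\beta}$ up to logarithms, with or without boundaries. For an unknown kernel and no boundaries, it is $n^{-\alpha/p}$ up to logarithms, where $p$ is the size of the largest group. We characterize the sets of faces that restore the known-kernel rate; for $m\ge3$, any two faces from different groups do. For $m\ge3$ and $d\ge4$, two suitable faces of one realization also determine the native space. Kriging is then within a constant factor of optimal for every design.

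*Keywords:* Gaussian process, computer experiment, boundary information, minimax rate, native space.

## 1. Introduction

A Gaussian process emulator treats the output of an expensive code as a realization of a GP $Z$ on $\mathcal X=[0,1]^d$, and predicts it from $n$ runs (Sacks et al., 1989). The governing equations often simplify when an input reaches the end of its range. The output is then available at no cost on a whole face of $\mathcal X$.

Several models constrain a GP to match such information (Tan, 2018; Vernon et al., 2019; Solin and Kok, 2019). Ding, Mak and Wu (2019) asked how far it improves convergence rates, and whether it relieves the curse of dimensionality. They studied this for BdryGP, a product Matérn process conditioned on the known faces. Their later paper on irregular domains leaves the rate improvement as future work (Ding, Mak and Wu, 2025). To our knowledge, no improvement of a minimax rate has been proved.

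We answer the question for zero-mean GPs whose native space is a tensor product, up to equivalence of norms, over $m$ known groups of inputs. The factors are continuous and strictly positive definite, but need not be stationary or parametric. Boundary values are assumed exact.

Suppose that the factors have smoothness $\alpha$ and eigenvalues $O(i^{-2\beta-1})$, with $\beta>\alpha$. If the kernel is known, the minimax root mean squared error has order
$$
r_n:=n^{-\beta}(\log n)^{(m-1)(\beta+1/2)}, \tag{1}
$$
whichever faces are known. If the kernel is unknown, our first main result (Theorem 3) says exactly which sets of faces give the rate (1), and finds the polynomial order in all other cases. For example, take $d\ge4$ and groups of sizes $d-2$, $1$ and $1$. The minimax rates are then
$$
n^{-\alpha/(d-2)}\ \text{ with no face},\qquad n^{-\beta}(\log n)^{2\beta+1}\ \text{ with two faces from different groups}. \tag{2}
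$$
Here boundary information removes the dimension from the rate altogether. The faster rate is attained by an emulator that uses boundary outputs as basis functions and needs no kernel.

Our second main result (Theorem 2) holds for $m\ge3$ and $d\ge4$, with no smoothness or eigenvalue assumption. Two suitable faces of a single realization yield a kernel with the true native space. Kriging with this kernel is within a constant factor of the best linear predictor, for every design and every prediction point. The proof does not need exact separability, and it covers a class of non-Gaussian processes.

Section 2 gives the model and the emulator. Section 3 connects boundary information with randomized low-rank approximation. Section 4 recovers the native space. Section 5 proves the minimax rates and compares them with earlier work, and Section 6 concludes.

## 2. The model and the fiber emulator

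### 2.1 Gaussian process modeling

Write $\mathcal X=T_1\times\dots\times T_m$, where $T_j=[0,1]^{p_j}$ and $\sum_jp_j=d$. The usual product model has $m=d$. For kernels or operators, $k\preceq k'$ means that $k'-k$ is positive semidefinite. Two kernels have the same native space (reproducing kernel Hilbert space) exactly when each is dominated by a multiple of the other.

For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of kernels $k$ such that
$$
k_\otimes\preceq k\preceq\kappa\,k_\otimes,\qquad k_\otimes(\mathbf x,\mathbf x')=\prod_{j=1}^mk_j(x_j,x_j'), \tag{3}
$$
for some continuous, strictly positive definite kernels $k_j$ on $T_j$. Such a $k$ need not be a product. For instance, every kernel whose native space is a mixed Sobolev space lies in some $\mathcal P_\kappa$.

Let $K$ and $K_j$ be the integral operators of $k$ and $k_j$ on $L^2$. We write $\lambda_i(\cdot)$ for their eigenvalues in nonincreasing order, and put
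$$
\tau_j(r)=\sum_{i>r}\lambda_i(k_j).
$$
For $0<\alpha<\beta$, let $\mathcal K=\mathcal K(\alpha,\beta,\kappa)$ consist of those $k\in\mathcal P_\kappa$ for which each factor satisfies two conditions:

1. The feature map $t\mapsto k_j(\cdot,t)$, with values in the native space of $k_j$, has $C^\alpha$ norm at most one. This norm bounds the derivatives of order less than $\alpha$, and the $(\alpha+1-\lceil\alpha\rceil)$-Hölder constants of the highest ones.
2. $\lambda_i(k_j)\le i^{-2\beta-1}$ for all $i$.

A GP with kernel in $\mathcal K$ has continuous sample paths.

The exponent $\alpha$ measures smoothness in the given coordinates, while $\beta$ measures complexity in the best basis. They differ when the output depends smoothly on unknown, rougher features of the inputs. An example is the deep kernel (Wilson et al., 2016)
$$
k_j(s,t)=c\exp\{-|s-t|^2-(w_j(s)-w_j(t))^2\},
$$
with $w_j$ in the unit ball of $C^\alpha$. For any $\beta$, it satisfies both conditions if $c$ is small.

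### 2.2 Boundary information

Let $\mathcal B$ be the union of the faces of $\mathcal X$ on which $Z$ is known. A face *belongs to group $j$* if the variable that it fixes is in that group. A *fiber* of group $j$ is a set $T_j\times\{y\}$ with $y\in\prod_{i\ne j}T_i$.

**Definition.** Group $j$ is *exposed* if $\mathcal B$ contains infinitely many of its fibers. Otherwise it is *hidden*.

Equivalently, group $j$ is exposed if $d-p_j\ge2$ and some known face belongs to another group. For $m\ge3$, all groups are exposed exactly when the known faces belong to at least two groups.

An *$n$-run emulator* is a measurable procedure that uses $Z|_{\mathcal B}$, independent randomization, and at most $n$ further values of $Z$, which may be chosen sequentially. For $Z\sim\mathrm{GP}(0,k)$, define
$$
R_n(\mathcal B)^2=\inf_{\hat Z}\sup_{k\in\mathcal K}\mathbb E\|Z-\hat Z\|_{L^2}^2,\qquad
R_n^*(\mathcal B)^2=\sup_{k\in\mathcal K}\inf_{\hat Z}\mathbb E\|Z-\hat Z\|_{L^2}^2 .
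$$
These are the risks with unknown and with known kernel. Clearly $R_n\ge R_n^*$.

### 2.3 The fiber emulator

For an exposed group $j$, fix distinct points $y_1,y_2,\dots$ whose fibers lie in $\mathcal B$. The functions $F_{j,b}=Z(\cdot,y_b)$ on $T_j$ are known. Put
$$
V_{j,l}=\operatorname{span}\{F_{j,b}:b\le2^l\},\qquad l\ge0 .
$$
For a finite, downward closed set $\mathcal L\subset\mathbb N_0^m$, define
$$
V_{\mathcal L}=\sum_{\mathbf l\in\mathcal L}V_{1,l_1}\otimes\dots\otimes V_{m,l_m}. \tag{4}
$$
This is the sparse grid construction (Bungartz and Griebel, 2004), with boundary outputs in place of finite elements. We fit $Z$ in this space using the following result.

**Lemma 1** (Dolbeault and Cohen, 2022; see Chkifa and Dolbeault, 2024, for an explicit algorithm). *There is a universal constant $C_0$ with the following property. For any finite-dimensional $V\subset L^2(\mathcal X)$, one can draw at most $C_0\dim V$ random points and weights, with a law depending only on $V$, such that the weighted least squares fit $\hat f\in V$ satisfies*
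$$
\mathbb E\|f-\hat f\|_{L^2}^2\le C_0\operatorname{dist}(f,V)^2\qquad\text{for every }f\in L^2(\mathcal X).
$$

Suppose all groups are exposed and $n\ge2C_0$. Take $\mathcal L=\{|\mathbf l|\le J\}$, where $|\mathbf l|=\sum_jl_j$. Then $\dim V_{\mathcal L}\le2^{J+1}(J+1)^{m-1}$. Choose the largest $J$ for which this bound is at most $n/C_0$. The *fiber emulator* $\hat Z_n$ is the fit of Lemma 1 in $V_{\mathcal L}$. It does not depend on $k$, $\kappa$, $\alpha$ or $\beta$.

## 3. Approximation: boundary fibers and randomized range finding

The functions $F_{j,b}$ may be very strongly correlated, in an unknown way. Their span, however, is unchanged by decorrelating them. It therefore behaves like the random subspace in the range finder of Halko, Martinsson and Tropp (2011), whose argument we adapt.

In this section $Z\sim\mathrm{GP}(0,k)$ has continuous paths and $k\in\mathcal P_\kappa$. The constants $c,C>0$ depend only on $m$ and $\kappa$.

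### 3.1 One group

Let $Q_{j,0}=I$. For $l\ge1$, let $Q_{j,l}$ be the orthogonal projection of $L^2(T_j)$ onto $V_{j,l-1}^\perp$.

**Proposition 1.** *Let group $j$ be exposed. For each $l\ge0$, there are a nonrandom bounded operator $D_{j,l}\succeq0$ and a random variable $\Gamma_{j,l}\ge0$ such that*
$$
Q_{j,l}\preceq\Gamma_{j,l}D_{j,l}\ \text{ a.s.},\qquad\mathbb E\Gamma_{j,l}^{2m}\le C, \tag{5}
$$
*and $\operatorname{tr}(D_{j,l}K_j)\le2\tau_j(c2^l)$.*

The proof uses the next lemma, which is proved in Appendix A.1.

**Lemma 2.** *Let $N=4r\ge16m+2$. Let $\Omega=(\Omega_{ib})_{i\ge1,\,b\le N}$ be a centered Gaussian array with covariance between $I$ and $\kappa I$. Let $\Omega_1$ be its first $r$ rows and $\Omega_2$ the rest, and let $\Sigma\ne0$ be a diagonal Hilbert–Schmidt matrix. Then $\Omega_1$ has full row rank a.s., and*
$$
\sqrt N\,\|\Omega_1^+\|\qquad\text{and}\qquad\|\Sigma\Omega_2\|\big/\big(\|\Sigma\|_F^2+N\|\Sigma\|^2\big)^{1/2}
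$$
*have $8m$-th moments at most $C$.*

*Proof of Proposition 1.* Let $l_0$ be the least integer with $2^{l_0}\ge16m+2$, and put $c=2^{-l_0-1}$. For $l\le l_0$, take $D_{j,l}=I$ and $\Gamma_{j,l}=1$.

For $l>l_0$, put $N=2^{l-1}$, $r=N/4$ and $\tau=\tau_j(r/2)$, so that $\tau\le\tau_j(c2^l)$. Let $(\lambda_i,\phi_i)$ be the eigenpairs of $K_j$ with $\lambda_i>0$. There are infinitely many, since $k_j$ is strictly positive definite.

Let $B$ be the matrix of $\prod_{i\ne j}k_i$ at $y_1,\dots,y_N$; it is nonsingular. The functions $(\tilde F_1,\dots,\tilde F_N)=(F_{j,1},\dots,F_{j,N})B^{-1/2}$ span $V_{j,l-1}$. Expand them as
$$
\tilde F_b=\sum_i\sqrt{\lambda_i}\,\Omega_{ib}\,\phi_i .
$$
Under $k_\otimes$, the $\Omega_{ib}$ would be independent standard normals. By (3), their covariance therefore lies between $I$ and $\kappa I$.

Let $\Sigma=\operatorname{diag}(\sqrt{\lambda_i})_{i>r}$. Since $(r/2)\lambda_{r+1}\le\tau$, we have $\|\Sigma\|_F^2+N\|\Sigma\|^2\le9\tau$.

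Write any $f\in L^2(T_j)$ as $f=\sum_{i\le r}\sqrt{\lambda_i}\,a_i\phi_i+f_2$, with $f_2\perp\phi_1,\dots,\phi_r$. The combination of the $\tilde F_b$ with coefficients $\Omega_1^+a$ has the same first $r$ coordinates as $f$. Its remaining coordinates are $\Sigma\Omega_2\Omega_1^+a$. Hence
$$
\|Q_{j,l}f\|\le\|f_2\|+\|\Sigma\Omega_2\|\,\|\Omega_1^+\|\,|a| .
$$
The first part of (5) now holds with
$$
\langle f,D_{j,l}f\rangle=\|f_2\|^2+\frac\tau N|a|^2,\qquad
\Gamma_{j,l}=2+2\,\frac{\|\Sigma\Omega_2\|^2}{\tau}\,N\|\Omega_1^+\|^2 .
$$
Lemma 2 and the Cauchy–Schwarz inequality give the moment bound. Finally, $\operatorname{tr}(D_{j,l}K_j)=\tau_j(r)+r\tau/N\le2\tau$. ∎

### 3.2 Several groups

The spaces $V_{j,l}$ depend on the same realization that they approximate. The operator inequality (5) handles this, because it holds for all functions at once.

**Proposition 2.** *Let $V_{j,0}\subset V_{j,1}\subset\cdots$, $j\le m$, be any finite-dimensional spaces, possibly random, that satisfy (5). Let $\partial\mathcal L$ be the set of minimal elements of $\mathbb N_0^m\setminus\mathcal L$. Then*
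$$
\mathbb E\operatorname{dist}(Z,V_{\mathcal L})^2\le C\sum_{\mathbf l\in\partial\mathcal L}\prod_{j=1}^m\operatorname{tr}(D_{j,l_j}K_j).
$$

*Proof.* Split $L^2(T_j)$ into $V_{j,0}$, the differences $V_{j,l}\ominus V_{j,l-1}$, and the orthogonal complement of all of these, which is given the index $\infty$. Tensor products split $L^2(\mathcal X)$ into orthogonal blocks indexed by $(\mathbb N_0\cup\{\infty\})^m$.

The space $V_{\mathcal L}$ is the sum of the blocks with index in $\mathcal L$. The operator $\bigotimes_jQ_{j,l_j}$ projects onto the blocks with index $\ge\mathbf l$. Every index outside $\mathcal L$ dominates an element of $\partial\mathcal L$. So, with $D_{\mathbf l}=\bigotimes_jD_{j,l_j}$,
$$
\operatorname{dist}(Z,V_{\mathcal L})^2\le\sum_{\mathbf l\in\partial\mathcal L}\Big\langle Z,\bigotimes_jQ_{j,l_j}Z\Big\rangle\le\sum_{\mathbf l\in\partial\mathcal L}\Big(\prod_j\Gamma_{j,l_j}\Big)\langle Z,D_{\mathbf l}Z\rangle .
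$$
Since $Z$ is Gaussian, $\mathbb E\langle Z,D_{\mathbf l}Z\rangle^2\le3\{\operatorname{tr}(D_{\mathbf l}K)\}^2$. By (3), $\operatorname{tr}(D_{\mathbf l}K)\le\kappa\prod_j\operatorname{tr}(D_{j,l_j}K_j)$. Hölder's inequality completes the proof. ∎

This gives an error bound with no assumption on smoothness or eigenvalue decay.

**Theorem 1.** *Suppose all groups are exposed. For every zero-mean GP with continuous paths and kernel $k\in\mathcal P_\kappa$, and every $n\ge2C_0$, the fiber emulator satisfies*
$$
\mathbb E\|Z-\hat Z_n\|_{L^2}^2\le C(\log n)^{m-1}\sum_{i>cn/(\log n)^{m-1}}\lambda_i(k).
$$

*Proof.* Apply Lemma 1 conditionally on $Z$, and then Propositions 1 and 2. The error is at most $C\sum_{|\mathbf l|=J+1}\prod_j\tau_j(c2^{l_j})$.

Each product is the sum of the eigenvalues $\prod_j\lambda_{i_j}(k_j)$ of $k_\otimes$ over the indices with $i_j>c2^{l_j}$ for all $j$. Arrange these eigenvalues in nonincreasing order, breaking ties by $\sum_ji_j$. The eigenvalue with index $\mathbf i$ then has rank at least $\prod_ji_j$. Each product is therefore at most
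$$
\sum_{i>c^m2^{J+1}}\lambda_i(k_\otimes)\le\sum_{i>c^m2^{J+1}}\lambda_i(k).
$$
There are at most $(J+2)^{m-1}$ products, and $2^J\asymp n/(\log n)^{m-1}$. ∎

*Remark 1.* With the kernel known and no boundary information, every $n$-run emulator has squared error at least $\sum_{i>n}\lambda_i(k)$; see Section 5.1. Theorem 1 matches this bound up to logarithmic factors in the error and in the sample size.

## 4. Function spaces: boundary determinants and the native space

The fiber emulator chooses its own design and reports no variance. We now show that the boundary also supplies a kernel, which can be used for kriging on any design.

### 4.1 Recovering the native space

Call a centered random vector $\xi$ *$\kappa$-regular* if
$$
\operatorname{Var}F(\xi)\le\kappa\,\mathbb E|\nabla F(\xi)|^2,\qquad|\mathbb E\,h^\top\nabla F(\xi)|^2\le|h|^2\,\mathbb EF(\xi)^2, \tag{6}
$$
for all vectors $h$ and all bounded $C^1$ functions $F$ with bounded gradient.

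The first condition is a Poincaré inequality, and it extends to Lipschitz $F$. The second is the dual form of a Fisher information bound. It says that $\xi$ has a density $\pi$ with $\sqrt\pi\in H^1$ and $4\int\nabla\sqrt\pi\,(\nabla\sqrt\pi)^\top\preceq I$ (Bogachev, 2010).

Together the conditions imply $I\preceq\operatorname{Cov}\xi\preceq\kappa I$, and for Gaussian $\xi$ they are equivalent to this. Both pass from $\xi$ to $U\xi$ when $UU^\top=I$.

A process $Z$ is *$\kappa$-regular* if, for some $k_\otimes$ as in (3), the vector $k_\otimes(X,X)^{-1/2}Z(X)$ is $\kappa$-regular for every finite set $X\subset\mathcal X$. Its covariance $k$ then satisfies (3). Every zero-mean GP with kernel in $\mathcal P_\kappa$ is $\kappa$-regular.

For a non-Gaussian example, take $k\in\mathcal P_\kappa$, any orthonormal basis $(e_i)$ of its native space, and independent $\xi_i$ with density $\frac12e^{-|x|}$. This density has Poincaré constant 4 and Fisher information 1, so $\sum_i\xi_ie_i$ is $4\kappa$-regular.

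**Theorem 2.** *Let $m\ge3$. Suppose a face of group 1 and a face of group 2 are known, with $p_1\ge2$ if $m=3$. There is a Borel estimator $\hat k$, based on the values of $Z$ at the rational points of these faces, with the following property. For every $\kappa$ and every $\kappa$-regular process with covariance $k$, the estimator is a.s. equal to a nonrandom product kernel $\bar k$ such that*
$$
A^{-1}k\preceq\bar k\preceq Ak. \tag{7}
$$
*Here $A=A(m,\kappa)\le(C\kappa)^{3m+4}$ for a universal $C$. Moreover, $A(m,\kappa)\to A(m,1)=1$ as $\kappa\downarrow1$.*

After relabeling the groups, such faces exist whenever $m\ge3$, $d\ge4$, and each variable has a known face. The last condition is the standing assumption of Ding, Mak and Wu (2019).

The idea of the proof is that unknown correlations in two directions cancel in a ratio of determinants. The next lemma, proved in Appendix A.2, controls what remains. For a $q\times q$ matrix $M$, put
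$$
L(M)=q^{-1}\log|\det(M/\sqrt q)| .
$$

**Lemma 3.** *If $M$ is $\kappa$-regular as a vector in $\mathbb R^{q^2}$, and $q\ge27$, then*
$$
\mathbb E|L(M)-\mathbb EL(M)|\le C\kappa q^{-1/3}
$$
*for a universal $C$. Further, let*
$$
\omega(\kappa)=\limsup_{q\to\infty}\ \sup_{M,M'}|\mathbb EL(M)-\mathbb EL(M')|,
$$
*with the supremum over $\kappa$-regular $q\times q$ matrices. Then $\omega(\kappa)\le4+\frac12\log\kappa$, and $\omega(\kappa)\to\omega(1)=0$ as $\kappa\downarrow1$.*

*Proof of Theorem 2.* After reflecting variables, both faces contain the origin. Rescale the factors so that $k_j(0,0)=1$ for $j\ge2$, and write $\omega=\omega(\kappa)$.

A *contrast* on $T_j$ is a nonzero finite linear combination $u$ of point evaluations. It is *rational* if its points and coefficients are rational. Write $\|u\|_{k_j}^2$ for its variance under $k_j$, and write $Z(u,\dots)$ for $u$ applied to the $j$-th argument of $Z$.

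*Step 1: norms for $j\ge2$.* The first face has the form $T_1'\times T_2\times\dots\times T_m$. By hypothesis, at least two of its factors other than $T_j$ are infinite. Choose distinct rational points $s_1,s_2,\dots$ in one of them and $t_1,t_2,\dots$ in another. Set all remaining groups to zero. For a rational contrast $u$ on $T_j$, define
$$
M_q(u)=[Z(u,s_a,t_b)]_{a,b\le q},\qquad
N_j(u)=\limsup_{q=2^\ell\to\infty}\left|\frac{\det M_q(u)}{\det M_q(\delta_0)}\right|^{1/q}, \tag{8}
$$
where $\delta_0$ is evaluation at zero.

Whitening with $k_\otimes$ gives $M_q(u)=\|u\|_{k_j}S_q\tilde M_q(u)S_q'$. Here $\tilde M_q(u)$ is $\kappa$-regular, and $S_q,S_q'$ are nonrandom invertible matrices that do not depend on $u$. The logarithm of the term in (8) is therefore
$$
\log\|u\|_{k_j}+L(\tilde M_q(u))-L(\tilde M_q(\delta_0)).
$$
The fluctuation bounds of Lemma 3 are summable along $q=2^\ell$. Hence $N_j(u)$ is a.s. equal to a nonrandom number, and
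$$
e^{-\omega}\|u\|_{k_j}\le N_j(u)\le e^{\omega}\|u\|_{k_j}.
$$
There are countably many rational contrasts, so this holds for all of them at once.

*Step 2: kernels for $j\ge2$.* Consider the symmetric kernels $k'$ on the rational points of $T_j$ that satisfy
$$
N_j(u)^2\le\|u\|_{k'}^2\le\theta N_j(u)^2\qquad\text{for all rational }u. \tag{9}
$$
For bounded $\theta$, the solutions $(\theta,k')$ form a compact set in the product topology. Take the least feasible $\theta$, and then the lexicographically least solution $\bar k_j$. This choice is a Borel function of $N_j$; we use a fixed default if no solution exists.

The kernel $e^{2\omega}k_j$ is feasible with $\theta=e^{4\omega}$. Therefore
$$
e^{-2\omega}k_j\preceq\bar k_j\preceq e^{6\omega}k_j. \tag{10}
$$
By the upper bound, $\bar k_j$ extends continuously to $T_j$, and (10) holds there.

*Step 3: group 1.* Use Gram–Schmidt to obtain contrasts $f_1,f_2,\dots$ on the rational points of $T_3$ that are orthonormal for $\bar k_3$. They are a.s. nonrandom. For a rational contrast $u$ on $T_1$, the second face provides the vector
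$$
z_q(u)=\big(Z(u,0,f_i,0,\dots,0)\big)_{i\le q}.
$$
We can write $z_q(u)=\|u\|_{k_1}G_q^{1/2}\xi$, where $\xi$ is $\kappa$-regular and $G_q$ is the Gram matrix of the $f_i$ under $k_3$. By (10), $e^{-6\omega}I\preceq G_q\preceq e^{2\omega}I$.

The Poincaré inequality bounds $\operatorname{Var}|z_q(u)|$ uniformly in $q$. So $N_1(u)=\limsup_{q=2^\ell\to\infty}q^{-1/2}|z_q(u)|$ is a.s. nonrandom, and
$$
e^{-6\omega}\|u\|_{k_1}^2\le N_1(u)^2\le\kappa e^{2\omega}\|u\|_{k_1}^2 .
$$
Fitting as in (9) gives $e^{-6\omega}k_1\preceq\bar k_1\preceq\kappa^2e^{10\omega}k_1$.

The product $\bar k=\prod_j\bar k_j$ satisfies (7) with $A=\kappa^2e^{(6m+4)\omega}$. Lemma 3 gives the stated properties of $A$. ∎

**Corollary 1.** *In the setting of Theorem 2, let $X$ be any finite design, possibly including boundary points. Let $s^2(\mathbf x)$ be the mean squared error of the best linear predictor of $Z(\mathbf x)$ from $Z(X)$. Kriging with $\hat k$ has mean squared error at most $A^2s^2(\mathbf x)$. Its reported variance is within a factor $A$ of its true mean squared error.*

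*Proof.* Since $\hat k=\bar k$ a.s., the kriging weights are nonrandom, and the usual comparison argument applies (Stein, 1999). For weights $v$, let $e_k(v)$ be the variance of $Z(\mathbf x)-v^\top Z(X)$ under $k$. Let $v$ minimize $e_k$ and let $\bar v$ minimize $e_{\bar k}$. By (7),
$$
A^{-1}e_{\bar k}(\bar v)\le e_k(\bar v)\le Ae_{\bar k}(\bar v)\le Ae_{\bar k}(v)\le A^2e_k(v).\qquad∎
$$

### 4.2 Necessity of the conditions

With exactly one known face per variable, the conditions $m\ge3$ and $d\ge4$ cannot be relaxed.

**Proposition 3.** *Suppose that $m\le2$, or that $d=m=3$ and only the three faces through the origin are known. Then no Borel estimator based on $Z|_{\mathcal B}$ a.s. has the native space of $k$ for every zero-mean GP with $k\in\mathcal P_1$.*

*Proof.* In both cases, every point of $\mathcal B$ has $x_j\ne0$ for at most two groups.

For $i\ge1$, let $\psi_{j,i}$ be $2^{-i}$ times the $i$-th nonconstant monomial on $T_j$. Draw independent $\theta_{j,i}\sim N(0,i^2)$, and put
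$$
a_j=\psi_{j,0}=1+\sum_{i\ge1}\theta_{j,i}\psi_{j,i},\qquad k_j^\theta(s,t)=\sum_{i\ge0}\psi_{j,i}(s)\psi_{j,i}(t).
$$
These kernels are a.s. continuous. They are strictly positive definite, because no contrast annihilates all polynomials. The GP with kernel $\prod_jk_j^\theta$ is
$$
Z=\sum_{\mathbf i\in\mathbb N_0^m}g_{\mathbf i}\prod_j\psi_{j,i_j},
$$
with independent standard normal $g_{\mathbf i}$.

Let $g_{j,i}$ be the coefficient whose only nonzero index is $i_j=i$, and put $b_j=\sum_{i\ge1}g_{j,i}\psi_{j,i}$. Where only groups $j$ and $j'$ are nonzero,
$$
Z=\frac{(g_{\mathbf 0}a_j+b_j)(g_{\mathbf 0}a_{j'}+b_{j'})-b_jb_{j'}}{g_{\mathbf 0}}+Z_{jj'} .
$$
Here $Z_{jj'}$ depends only on coefficients with two nonzero indices. If $m=1$, then $Z=g_{\mathbf 0}a_1+b_1$. In either case $Z|_{\mathcal B}$ is unchanged by the map
$$
(\theta_{j,i},g_{j,i})\mapsto(\theta'_{j,i},g'_{j,i})=(\theta_{j,i}+2g_{j,i}/g_{\mathbf 0},\,-g_{j,i})\qquad\text{for all }j,i.
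$$
Since $\sum_ig_{j,i}^2/i^2<\infty$ a.s., the Cameron–Martin theorem shows that this map preserves null sets. A successful estimator would thus force $k_1^\theta$ and $k_1^{\theta'}$ to have the same native space a.s.

Then $b_1=\sum_{i\ge0}c_i\psi_{1,i}$ for some $c\in\ell^2$. Evaluating at zero gives $c_0=0$. Uniqueness of power series gives $c_i=g_{1,i}$ for $i\ge1$. This is impossible, since $(g_{1,i})\notin\ell^2$ a.s. ∎

## 5. Convergence rates

### 5.1 Minimax rates

Constants in this section may depend on the group sizes and on $\alpha,\beta,\kappa$.

**Theorem 3.** *Let $0<\alpha<\beta$ and $\kappa\ge1$, and let $\mathcal B$ be any union of faces, possibly empty. With $r_n$ as in (1), the following hold as $n\to\infty$.*

*(a) $R_n^*(\mathcal B)\asymp r_n$.*

*(b) If all groups are exposed, then $R_n(\mathcal B)\asymp r_n$. The fiber emulator attains this rate.*

*(c) Otherwise, let $p$ be the largest size of a hidden group, and let $m_*$ be the number of hidden groups of that size. Then*
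$$
n^{-\alpha/p}\lesssim R_n(\mathcal B)\lesssim n^{-\alpha/p}(\log n)^{(m_*-1)(\alpha/p+1/2)} .
$$

*Proof.* We use the standard fact that the $i$-th largest of the numbers $(i_1\cdots i_m)^{-2\beta-1}$ has order $\{i^{-1}(\log i)^{m-1}\}^{2\beta+1}$ (Papageorgiou and Wasilkowski, 1990). The sum of these numbers beyond rank $n$ thus has order $r_n^2$. We also use the kernel $g(s,t)=e^{-|s-t|^2}$. It is smooth and strictly positive definite, and its eigenvalues decay faster than any power.

*Part (a).* For the upper bound, apply Lemma 1 to the first $\lfloor n/C_0\rfloor$ eigenfunctions of $k$, and use $\lambda_i(k)\le\kappa\lambda_i(k_\otimes)$.

For the lower bound, define on $T_j$
$$
k_j'(s,t)=\sum_{i\ge1}i^{-2\beta-1}\phi_i(s)\phi_i(t),\qquad\phi_i(t)=2^{p_j/2}\sin(\pi it_1)\prod_{a=2}^{p_j}\sin(\pi t_a).
$$
The feature map of $k_j'$ is $C^\alpha$, because $\|\phi_i\|_{C^\alpha}\lesssim i^\alpha$ and $\sum_ii^{2\alpha-2\beta-1}<\infty$. By Weyl's inequality, $k=\prod_jc(k_j'+g)$ lies in $\mathcal K$ for small $c$.

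Write $Z=Z'+Z''$ with independent summands, where $Z'$ has kernel $k'=c^m\prod_jk_j'$. Reveal $Z''$ to the emulator. As $Z'$ vanishes on $\partial\mathcal X$, the boundary says nothing about it. After $n$ sequential runs, the conditional covariance of $Z'$ is $k'$ minus a positive semidefinite kernel of rank at most $n$ (Ritter, 2000). Its trace is at least $\sum_{i>n}\lambda_i(k')\asymp r_n^2$. This proves (a), and also the lower bound in (b).

*Upper bounds in (b) and (c).* For an exposed group, use the fiber spaces and put $\gamma_j=\beta$.

For a hidden group, put $\gamma_j=\alpha/p_j$. Let $V_{j,l}$ be the piecewise polynomials of degree less than $\alpha$ on dyadic cubes of side $2^{-\lfloor l/p_j\rfloor}$. Then (5) holds with $\Gamma_{j,l}=1$ and $D_{j,l}=Q_{j,l}$. For $l\ge1$, the trace of $Q_{j,l}K_j$ is the squared $L^2$ error of the best piecewise polynomial approximation to the feature map at level $l-1$.

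By Proposition 1 in the first case and Taylor's theorem in the second,
$$
\dim V_{j,l}\lesssim2^l,\qquad\operatorname{tr}(D_{j,l}K_j)\lesssim2^{-2\gamma_jl}.
$$
Let $\gamma=\min_j\gamma_j$. It is attained by $m_*$ groups, where $m_*=m$ in case (b). Put $w_j=1$ for these groups, and choose $1<w_j<\gamma_j/\gamma$ for the others. Take $\mathcal L=\{\mathbf l:\sum_jw_jl_j\le J\}$. In case (b), this is the set used by the fiber emulator.

Fix the indices of the groups with $w_j>1$, and put $J'=J-\sum_{w_j>1}w_jl_j$. For the remaining $m_*$ indices $\mathbf l'$,
$$
\sum_{|\mathbf l'|\le J'}2^{|\mathbf l'|}\lesssim2^{J'}J^{m_*-1},\qquad\sum_{|\mathbf l'|>J'}2^{-2\gamma|\mathbf l'|}\lesssim2^{-2\gamma J'}J^{m_*-1}.
$$
Both bounds also hold for $J'<0$. By the choice of $w_j$, summing over the fixed indices gives convergent geometric series. Proposition 2 therefore yields
$$
\dim V_{\mathcal L}\lesssim2^JJ^{m_*-1},\qquad\mathbb E\operatorname{dist}(Z,V_{\mathcal L})^2\lesssim2^{-2\gamma J}J^{m_*-1}.
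$$
Apply Lemma 1 with $n\asymp2^JJ^{m_*-1}$. The squared error is $O\big(n^{-2\gamma}(\log n)^{(m_*-1)(2\gamma+1)}\big)$, uniformly over $\mathcal K$.

*Lower bound in (c).* Let group 1 be hidden and of size $p$. Write $\mathbf x=(t,y)$ with $t\in T_1$. Then
$$
\mathcal B\subset\{t\in\partial T_1\}\cup(T_1\times Y)
$$
for a set $Y$ of at most two points, which is empty unless $d-p=1$.

Divide $T_1$ into $h^{-p}$ cubes of side $h$, with $4n\le h^{-p}\lesssim n$. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^p$, and let $\varphi_e$ be its rescaled copy on the cube $e$. Draw independent uniform vectors $\theta_e$ from the unit sphere in $\mathbb R^3$. Put
$$
a(t)=h^\alpha\sum_e\theta_e\varphi_e(t),\qquad k_1(s,t)=c\{g(s,t)+a(s)^\top a(t)\},\qquad k_j=cg\quad(j\ge2).
$$
The $C^\alpha$ norm of $a$ is bounded uniformly in $h$ and $\theta$, and the added kernel has rank at most three. Hence $\prod_jk_j\in\mathcal K$ for a fixed small $c$. The corresponding GP is
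$$
Z(t,y)=Z_0(t,y)+a(t)^\top W(y).
$$
Here $Z_0$, the three Gaussian components of $W$, and $\theta$ are independent. The laws of $Z_0$ and $W$ do not depend on $n$. It suffices to bound the Bayes risk for this prior.

Choose a unit vector $\nu$, as a function of $W|_Y$, orthogonal to $W(y)$ for all $y\in Y$. Reveal $Z_0$, $W$, and the projection of every $\theta_e$ onto $\nu^\perp$. This determines $Z|_{\mathcal B}$. Only the signs of the numbers $\theta_e^\top\nu$ remain unknown, and they are independent and uniform.

Each run depends on at most one sign, which we also reveal. After $n$ runs, the signs on unvisited cubes are still independent and uniform. On such a cube, the conditional variance of $Z(t,y)$ is
$$
h^{2\alpha}\varphi_e(t)^2(\theta_e^\top\nu)^2\{\nu^\top W(y)\}^2 .
$$
Given $W$, each $|\theta_e^\top\nu|$ is uniform on $[0,1]$. The conditional expected number of unvisited cubes with $|\theta_e^\top\nu|\ge1/2$ is thus at least $h^{-p}/2-n\ge h^{-p}/4$. The Bayes risk is at least
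$$
\tfrac1{16}\,h^{2\alpha}\,\|\varphi\|_{L^2}^2\;\mathbb E\!\int\{\nu^\top W(y)\}^2\,dy .
$$
The expectation is a positive constant, because $\nu^\top W(y)$ has positive variance given $W|_Y$ when $y\notin Y$. (If $m=1$, then $W$ is a Gaussian vector and the integral is absent.) Since $h\asymp n^{-1/p}$, the proof is complete. ∎

*Remark 2.* In the usual case $m=d$, the rate (1) is attainable with an unknown kernel if and only if $d\ge3$ and two nonparallel faces are known. For $d=3$ with one known face per variable, it is attained even though the native space cannot be recovered (Proposition 3).

### 5.2 Comparison with existing results

Table 1 summarizes Theorem 3 for three or more groups.

**Table 1.** Minimax root mean squared error over $\mathcal K$, for $m\ge3$.

| Kernel | Known faces | Rate |
|---|---|---|
| Known | Any, or none | $n^{-\beta}(\log n)^{(m-1)(\beta+1/2)}$ |
| Unknown | None | $n^{-\alpha/\max_jp_j}$, up to logarithms |
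| Unknown | In group $j$ only | $n^{-\alpha/p_j}$ |
| Unknown | In two or more groups | $n^{-\beta}(\log n)^{(m-1)(\beta+1/2)}$ |

The first row follows from standard average-case arguments (Papageorgiou and Wasilkowski, 1990; Ritter, 2000). The other rows are, to our knowledge, new.

Ding, Mak and Wu (2019) work with a fixed kernel and state an $L^2$ error $o(n^{-1})$ for every function in its native space. We do not use this statement, and it cannot hold for $d\ge2$. The embedding of that space in $L^2$ has singular values of order $n^{-1}(\log n)^{d-1}$, and the predictor is a linear map $\mathcal I_n$ of rank at most $n$. Hence $n\|I-\mathcal I_n\|\to\infty$, and the uniform boundedness principle gives a counterexample. Theorem 3 confirms their expectation that boundaries improve rates and relieve the curse of dimensionality, but places the gain in learning the kernel.

Rates for kriging with estimated or misspecified Matérn kernels are governed by smoothness in the given coordinates (Wang, Tuo and Wu, 2020; Teckentrup, 2020). Theorem 3(c) shows that no method escapes this restriction uniformly over $\mathcal K$ without boundary information, even with sequential design.

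Consistent estimation from one realization is known for parametric product kernels (Ying, 1993; Loh, 2005). Franks et al. (2021) and He and Cheng (2026) estimate arbitrary Kronecker factors of Gaussian arrays without conditioning assumptions. Their work is the closest to Theorem 2 and concerns its exactly separable Gaussian case, $\kappa=1$. Theorem 2 allows any $\kappa$, and non-Gaussian processes.

Building tensor approximations from fibers is an established idea (Oseledets and Tyrtyshnikov, 2010; Nouy, 2019). Those methods select fibers adaptively or at random, and pay for them with function evaluations. Proposition 1 shows that, under (3), any fixed sequence of distinct boundary fibers suffices.

## 6. Conclusion

For the class $\mathcal K$, boundary information leaves the minimax rate unchanged when the kernel is known. When the kernel is unknown, it restores the known-kernel rate exactly when every group is exposed. For $m\ge3$ and $d\ge4$, two suitable faces also determine the native space.

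These results have three limits. First, they use exact boundary values. Nearly collinear fibers demand high precision, and Theorem 2 uses infinitely many boundary values. We have not studied rounding errors or numerical performance. Second, the constants depend on $d$, so (2) concerns the rate in $n$. Third, a logarithmic gap remains in Theorem 3(c) when $m_*>1$.

## Appendix A

### A.1 Proof of Lemma 2

Let $G$ be a standard Gaussian array of the same shape as $\Omega$. In law, $\sqrt\kappa\,G$ is $\Omega$ plus an independent centered Gaussian array. By Jensen's inequality, the moments of any seminorm of $\Omega$ are at most those for $\sqrt\kappa\,G$.

The Chevet–Gordon inequality gives $\mathbb E\|\Sigma G_2\|\le\|\Sigma\|_F+\sqrt N\|\Sigma\|$ (see Halko et al., 2011). All moments of a Gaussian seminorm are comparable. This proves the second moment bound. The same argument gives $\mathbb E\|\Omega_1\|^a\le C_{a,\kappa}N^{a/2}$ for every $a\ge1$.

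The matrix $\Omega_1$ has a density, so it has full row rank a.s. Put
$$
s=\|\Omega_1^+\|^{-1}=\min_{|v|=1}|\Omega_1^\top v| .
$$
For a fixed unit vector $v$, the vector $\Omega_1^\top v$ has covariance at least $I$, and hence density at most $(2\pi)^{-N/2}$. Bounding the volume of a ball gives
$$
\mathbb P(|\Omega_1^\top v|\le2t\sqrt N)\le(2\sqrt e\,t)^N .
$$
For $0<t<1$, take a $t^2$-net of the unit sphere in $\mathbb R^r$ with at most $(3/t^2)^r$ points. If $s\le t\sqrt N$ and $\|\Omega_1\|\le\sqrt N/t$, then some point $v$ of the net has $|\Omega_1^\top v|\le2t\sqrt N$. With $r=N/4$ and $a=8m+1$, we obtain
$$
\mathbb P(s\le t\sqrt N)\le(25t)^{N/2}+Ct^a .
$$
Since $N/2\ge a$, this is at most $C't^a$ for $t\le1/25$. The $8m$-th moment of $\sqrt N/s$ is therefore bounded. ∎

### A.2 Proof of Lemma 3

We follow the column-distance approach to log-determinants used by Tao and Vu (2010), with Fisher information in place of independence. Constants here are universal.

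*Distances.* Let $\rho$ be the distance from one column of $M$ to the span of $q-l$ other columns, where $1\le l\le q$. We claim that
$$
\mathbb E\rho^{-2}\le\frac q{(l-2)^2}\quad(l\ge3),\qquad\mathbb E\log\rho^2\ge\log\frac{l^2}q-5\quad(l\ge1). \tag{11}
$$
Let $\pi$ be the density of $M$, and let $\nabla$ be the gradient in the chosen column. By (6), $4\int|\nabla\sqrt\pi|^2\le q$.

For $l\ge3$, fix the other columns and apply Hardy's inequality
$$
\int_{\mathbb R^l}\frac{\psi^2}{|x|^2}\le\frac4{(l-2)^2}\int_{\mathbb R^l}|\nabla\psi|^2
$$
to $\sqrt\pi$, in the orthogonal complement of the span. Integrating over all other coordinates gives the first bound. Jensen's inequality then gives the second for $l\ge3$.

For $l\le2$, choose a unit normal to the span as a function of the other columns. The component of the chosen column along this normal has density at most $\int|\nabla\pi|\le\sqrt q$. Thus $\mathbb P(\rho\le t)\le2t\sqrt q$, and $\mathbb E\log(2\sqrt q\,\rho)\ge-1$. This completes the proof of (11).

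*Mean.* Let $\rho_l$ be the distance from column $q-l+1$ to the span of the preceding columns. Then $|\det M|=\prod_l\rho_l$, and (11) gives
$$
\mathbb EL(M)\ge\frac1{2q}\sum_{l=1}^q\Big(2\log\frac lq-5\Big)\ge-4 .
$$
The inequality of arithmetic and geometric means gives $L(M)\le\frac12\log(\|M\|_F^2/q^2)$. So $\mathbb EL(M)\le\frac12\log\kappa$, and $\omega(\kappa)\le4+\frac12\log\kappa$.

*Regularization.* For $q^{-3/2}\le\eta\le1/8$, put
$$
L_\eta(M)=\frac1{2q}\log\det(M^\top M/q+\eta^2I)\ge L(M).
$$
Its derivative in each singular value is at most $1/(2\eta q^{3/2})$. It is therefore $1/(2\eta q)$-Lipschitz in the Frobenius norm.

Let $l=\lceil\eta^{2/3}q\rceil+1$, so that $2\le l\le3\eta^{2/3}q<q$. Let $M_0$ consist of the first $q-l$ columns, and write $M_{\cdot i}$ for column $i$. Fischer's inequality gives
$$
2q(L_\eta-L)\le q\eta^2\operatorname{tr}(M_0^\top M_0)^{-1}+\sum_{i>q-l}\log\Big(\frac{|M_{\cdot i}|^2}q+\eta^2\Big)-\sum_{i\le l}\log\frac{\rho_i^2}q .
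$$
Each diagonal entry of $(M_0^\top M_0)^{-1}$ is the inverse squared distance from a column to the span of $q-l-1$ others. By (11),
$$
2\,\mathbb E(L_\eta-L)\le\frac{q^2\eta^2}{(l-1)^2}+\frac lq\Big\{\log(\kappa+1)+2\log\frac ql+7\Big\}\le C\kappa\sqrt\eta. \tag{12}
$$

*Concentration.* The Poincaré inequality gives $\mathbb E|L_\eta-\mathbb EL_\eta|\le\sqrt\kappa/(2\eta q)$. Combining this with (12) at $\eta=q^{-2/3}$ proves the first assertion.

*The limit $\kappa\downarrow1$.* Let $G$ be a standard Gaussian $q\times q$ matrix. With $\nabla$ now the full gradient, integration by parts gives
$$
\mathbb E\|\nabla\log\pi(M)+M\|_F^2\le q^2-2q^2+\kappa q^2=(\kappa-1)q^2 .
$$
The left side is the Fisher information of $M$ relative to $G$. By the Gaussian logarithmic Sobolev and Talagrand inequalities, it bounds the squared quadratic Wasserstein distance between their laws (Bakry et al., 2014).

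In particular, $M$ has the law of $G$ when $\kappa=1$, so $\omega(1)=0$. In general, an optimal coupling and (12) give
$$
|\mathbb EL(M)-\mathbb EL(G)|\le C\kappa\sqrt\eta+\frac{\sqrt{\kappa-1}}{2\eta}.
$$
For $\kappa>1$ close to one, take $\eta=(\kappa-1)^{1/3}$ and let $q\to\infty$. This gives $\omega(\kappa)\le C(\kappa-1)^{1/6}$. ∎
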